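# Long Memory Without Detailed Balance: A Tight Trade-off Between States, Age and Dissipation

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite-state learner that keeps absorbing new examples must forget old ones. The memory frontier problem of Lahiri and Ganguli (2013) asks how large a trace an example of age $t$ can leave in a learner with $M$ states. We solve a stronger version of this problem, in which the learner also has a budget $\sigma$ on its rate of entropy production. We determine the optimal trace up to universal constants for all $M\ge2$, $t\ge1$ and $\sigma\in[0,\infty]$. Under detailed balance it has order $\min\{t^{-1/2},M/t\}$. Improving on this by a large factor $g$ costs entropy of order $g^4$ over the retention period, and this amount suffices whenever such a gain is possible at all. For an unlimited budget we also find the exact leading constant at all ages $1\ll t\ll M^2$ outside one crossover window. In particular, the frontier is asymptotic to $\sqrt{\log(M^2/t)/t}$ when $\log^2M\ll t\ll M^2$. Finally, dissipative learners exceed the envelope $(M-1)/(et)$ of Lahiri and Ganguli by an unbounded factor.

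## 1 Introduction

Continual learners, whether biological or artificial, update a bounded memory as examples arrive. A learner that reacts strongly to each example overwrites its past, while one that reacts weakly records little. The standard benchmark for this conflict feeds random binary labels to a finite-state device, often called a synapse. It then measures the correlation $c(t)$ between the current output and a label of age $t$. Amit and Fusi (1994) showed that bounded synapses forget quickly, and Fusi and Abbott (2007) quantified the benefit of additional levels. Fusi et al. (2005) and Benna and Fusi (2016) designed internal dynamics with power-law forgetting, the latter with decay close to $t^{-1/2}$.

Lahiri and Ganguli (2013) asked what the best of *all* $M$-state designs can do. They proved that $c(0)\le1$ and $\int_0^\infty c(t)\,dt\le M-1$. From these constraints they obtained an envelope that equals $e^{-t/(M-1)}$ for $t\le M-1$ and $(M-1)/(et)$ afterwards. Their best models approached it only at late times, and they left the true frontier open. More recently, the preprint arXiv:2612.13325 derived an information-theoretic forgetting law from the bound $\log M$ on stored information, with square-root decay as the critical rate.

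A separate literature treats irreversibility as a resource. Goldt and Seifert (2017) bound acquired information by thermodynamic cost, and Karbowski (2019) studies the entropy production of cascade synapses. Entropy production also limits the precision of currents and clocks (Barato and Seifert, 2015, 2016; Liu et al., 2020), and Oberreiter et al. (2022) conjecture a minimal cost for coherent oscillations. These works do not determine how much memory a given budget can buy. Three questions remain:

- **Q1:** What is the largest trace at age $t$, given $M$ states and a dissipation budget?
- **Q2:** When does breaking detailed balance help, and at what price?
- **Q3:** What is the exact value of the frontier at the early ages where the known envelope is loose?

Our contributions are as follows.

1. **A Unified Frontier.** One formula gives the optimal trace, up to universal constants, for every number of states, age and budget (Theorem 1).
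2. **A Fourth-Power Law.** A large gain $g$ over reversible learners costs entropy of order $g^4$. The exponent is the same at early and late ages, although our optimal learners for the two cases are quite different.
3. **Exact Leading Constants.** With an unlimited budget, the frontier is asymptotic to $(\pi^3t)^{-1/4}$ for $1\ll t\ll\log^2M$ and to $\sqrt{\log(M^2/t)/t}$ for $\log^2M\ll t\ll M^2$ (Theorem 2).
4. **The Scope of the Classical Envelope.** The bound $O(M/t)$ holds when $\sigma t=O(1)$. With enough dissipation it fails by a factor as large as order $\sqrt M$.

Section 2 defines the model. Section 3 presents the trade-off and the learners that attain it, and Section 4 gives the leading constants. All proofs are in the supplementary material at the end.

## 2 Preliminaries

### 2.1 Notations

We write $[K]=\{1,\dots,K\}$ and $a_+=\max\{a,0\}$. Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. Measures are row vectors and functions are column vectors. For a probability vector $\mu$, the norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ are taken with respect to $\mu$. The unweighted sum of absolute values is $\|\cdot\|_{\ell^1}$, and $\mathbf e_i$ is the unit mass at $i$.

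### 2.2 Memory and Dissipation in Finite-State Learners

Independent uniform labels $\xi\in\{\pm1\}$ arrive at the times of a Poisson process of rate one. A *learner* consists of two stochastic matrices $P^+,P^-$ on a finite state space and a readout $w$ with values in $\{\pm1\}$. On seeing $\xi$, it moves according to $P^\xi$. We assume that $P=(P^++P^-)/2$ is irreducible, with stationary law $\mu$, and set
$$Q=P-I,\qquad H_t=e^{tQ},\qquad \Phi_{ij}=\mu_iP_{ij},\qquad \nu=\tfrac12\mu(P^+-P^-).$$

Suppose that a stationary learner sees the label $\xi$ at time $0$. Its *memory curve* is
$$c(t)=\mathbb E[\xi\,w(X_t)]=\nu H_tw .$$
In the normalization of Lahiri and Ganguli, $N$ independent copies have signal-to-noise ratio $\sqrt N\,c(t)$. The best readout for age $t$ attains $\|\nu H_t\|_{\ell^1}$. Allowing readouts in $[-1,1]$ does not change this maximum.

The *entropy production rate* of the state trajectory (Schnakenberg, 1976) is
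$$\mathrm{ep}=\sum_{i,j}\Phi_{ij}\log\frac{\Phi_{ij}}{\Phi_{ji}}\in[0,\infty].$$
It vanishes exactly when $P$ satisfies detailed balance. In that case we call the learner *reversible*.

**Definition 1 (Memory Frontier).** $F(M,t,\sigma)$ is the supremum of $c(t)$ over all learners with at most $M$ states and $\mathrm{ep}\le\sigma$.

The original frontier problem is the case $\sigma=\infty$. We consider $t\ge1$, since storing the last label already gives $F\asymp1$ for $t\le1$.

## 3 Memory Under a Dissipation Budget

We treat reversible learners as a warm-up and then turn to the general case. Two observations guide the analysis.

- **Insight 1:** Dissipation helps by paying for a clock. A clock that resolves $n$ intervals within time $t$ costs entropy of order $n^2$.
- **Insight 2:** Such a clock multiplies the memory trace by at most order $\sqrt n$, however it is used.

### 3.1 Reversible Learners

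Define the baseline
$$F_0(M,t)=\min\{t^{-1/2},\,M/t\}.$$
It is attained by the classical bounded counter (Fusi and Abbott, 2007), run at a suitable speed.

**Proposition 1.** For $M\ge2$ and $t\ge1$, we have $F(M,t,0)\ge F_0(M,t)/12$.

The case $\sigma=0$ of the next theorem shows that no reversible learner does better by more than a constant factor.

### 3.2 General Learners

**Theorem 1.** For all $M\ge2$, $t\ge1$ and $\sigma\in[0,\infty]$,
$$F(M,t,\sigma)\asymp F_0(M,t)\sqrt{\kappa},$$
where
$$\kappa=\min\Big\{\sqrt{1+\sigma t},\ \ \sqrt t,\ \ M,\ \ \log\Big(e+\frac{M^2}{t}\Big)+\Big(\frac t{M^2}\Big)^{2/3}\Big\}.$$

The first three terms of $\kappa$ limit the quality of a clock. They come from the budget, the randomness of the arrival times and the number of states. The fourth term limits what can be stored. The upper bound accordingly splits into two results.

**Proposition 2 (Clock Bound).** Let $n=\min\{M,\sqrt{1+t},\sqrt{1+\sigma t}\}$. Every learner with at most $M$ states and $\mathrm{ep}\le\sigma$ satisfies $|c(t)|\lesssim\sqrt n\,F_0(M,t)$.

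**Proposition 3 (Storage Bound).** Every learner with at most $M$ states satisfies $|c(t)|\le11M^{1/3}t^{-2/3}$. If $\ell=\log(M/\sqrt t)\ge0$, it also satisfies
$$\sqrt t\,|c(t)|\le\sqrt{2(\ell+2)}+8(\ell+2)^{1/3}.$$

Theorem 1 answers Q1. Evaluating its formula answers Q2.

**Corollary 1.** Let $\kappa_\infty$ be the value of $\kappa$ at $\sigma=\infty$.

1. **Bounded Dissipation.** If $\sigma t\le1$, then $F\asymp F_0$.
2. **Price of a Gain.** If $F\ge gF_0$, then $1+\sigma t\gtrsim g^4$. Conversely, for $1\le g\le\sqrt{\kappa_\infty}$, the budget $\sigma t=g^4$ gives $F\gtrsim gF_0$.
3. **Saturation.** Once $\sigma t\ge\kappa_\infty^2$, and in particular when $\sigma=\infty$,
$$F\asymp\begin{cases}t^{-1/4},&t\le\log^2M,\\ \sqrt{\log(e+M^2/t)/t},&\log^2M\le t\le M^2,\\ M^{1/3}t^{-2/3},&M^2\le t\le M^{7/2},\\ M^{3/2}/t,&t\ge M^{7/2}.\end{cases}$$

**Remark 1.** The last two regimes exceed $(M-1)/(et)$ by an unbounded factor. This is consistent with the initial-value and area bounds of Lahiri and Ganguli. The passage from those bounds to their envelope is valid for positive mixtures of decaying exponentials. It does not cover oscillating memory curves, whose areas can cancel.

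**Remark 2.** The proofs of Propositions 2 and 3 use the labels only through inequality (1) below. They therefore hold for i.i.d. examples $Z$ from any distribution, with update kernels $P^Z$, average kernel $P=\mathbb EP^Z$, and $c(t)=\mathrm{Cov}(\xi(Z),w(X_t))$ for any feature $|\xi|\le1$. In that setting $\nu=\mathbb E[\xi(Z)\mu(P^Z-I)]$, which satisfies (1).

### 3.3 Optimal Learners

At early ages, a moving pointer assigns different time intervals to different bits. All the bits share one reversible counter, so only the pointer dissipates.

> **Learner 1 (Moving Pointer).** Given an integer $B$ with $6B^2\le t$, put $p=B^2/t$ and $K=\lceil\sqrt{3t/B}\rceil+1$.
>
> *State.* A position $j\in\mathbb Z_{2B^2}$, a level $h\in[K]$ and bits $y_k\in\{\pm1\}$ for $k\in\mathbb Z_{2B}$. The active cell is $k(j)=\lfloor j/B\rfloor$. The counter is $y_{k(j)}(h-\frac12)$, which has $2K$ possible values.
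>
> *Update.* With probability $\frac12$, add $\xi$ to the counter unless it would leave its range, and update $h$ and $y_{k(j)}$ accordingly. With probability $2p$, increase $j$ by one. With probability $p$, decrease $j$ by one. Otherwise do nothing.
>
> *Readout.* The bit $y_{k(j)+B}$ opposite the active cell.

**Proposition 4.** If $B$ exceeds a universal constant, Learner 1 has at most $e^{3B}\sqrt t$ states and satisfies $\mathrm{ep}\cdot t\le B^2$ and $c(t)\gtrsim\sqrt{B/t}$.

At late ages, the labels are stored in the phase of a rotation around a ring. One arc responds to the labels and is close to equilibrium. The other arc keeps time.

> **Learner 2 (Ring).** Given integers $b\ge3$ and $K\ge b^2$, the state space is $\mathbb Z_{K+b^2}$. Edge $e$ joins $e$ and $e+1$. Set
> $$(a_e,\gamma_e)=\begin{cases}(K,\ b),&0\le e<K,\\ (1,\ 1+(b-1)2^{-l}),&e=K-1+l,\ \ l\in[b^2].\end{cases}$$
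> Put $\lambda_i=(1+1/a_i)\gamma_i-\gamma_{i-1}$ and $\rho=b/(6K^2)$.
>
> *Update.* The off-diagonal transition probabilities are
> $$P^\pm_{i,i+1}=\frac{\rho}{\lambda_i}\big(a_i+1\pm K\,\mathbf 1\{0\le i<K\}\big),\qquad P^\pm_{i,i-1}=\frac{\rho\,a_{i-1}}{\lambda_i}.$$

**Proposition 5.** If $b$ exceeds a universal constant, Learner 2 has an age $t_0\le b^3K^2$ and a readout such that $\mathrm{ep}\cdot t_0\le b^4$ and $t_0c(t_0)\gtrsim bK$.

## 4 Exact Leading Constants

We now remove the budget and answer Q3.

**Theorem 2.** Let $M,t\to\infty$.

1. If $t/\log^2M\to0$, then $F(M,t,\infty)=(1+o(1))(\pi^3t)^{-1/4}$.
2. If $t/\log^2M\to\infty$ and $t/M^2\to0$, then
$$F(M,t,\infty)=(1+o(1))\sqrt{\frac{\log(M^2/t)}{t}}.$$

In the first regime, the learner does asymptotically as well as an observer who knows every past label but not the arrival times. In the second, counting information and applying Pinsker's inequality gives only the bound $\sqrt{2\log M/t}$. Theorem 2 shows that $\frac12\log t$ of the $\log M$ available nats are necessarily lost, and that the rest can be used with full efficiency. Our learner uses the lost part to accumulate labels and fills the rest with Hadamard codewords.

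## 5 Conclusion and Future Work

We determined the memory frontier of finite-state learners under every dissipation budget, up to universal constants. Until storage or timing constraints intervene, the optimal trace grows as the fourth root of the entropy produced.

The analysis has two limitations. As in the original problem, the learner is tuned to one age, and Learner 2 need not perform well at other ages. Also, $\mathrm{ep}$ counts only the irreversibility visible in the state trajectory, so a physical implementation may dissipate more. The leading constants remain open for finite budgets, for $t\gtrsim M^2$ and in the window $t\asymp\log^2M$.

## Supplementary Material

### A.1 Two Basic Facts

For a real function $u$, define
$$d_i(u)=\sum_jP_{ij}(u_i-u_j)_+,\qquad \mathcal V(u)=\sum_{i,j}\Phi_{ij}|u_j-u_i|.$$
Both marginals of $\Phi$ equal $\mu$, so $\sum\Phi_{ij}(f_j-f_i)=0$ for every $f$. Also $\nu u=\frac12\sum\mu_i(P^+_{ij}-P^-_{ij})(u_j-u_i)$ and $\frac12|P^+_{ij}-P^-_{ij}|\le P_{ij}$. Hence
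$$|\nu u|\le\mathcal V(u)=2\sum_i\mu_id_i(u).\tag{1}$$

For differentiable convex $\phi$, let $\mathcal B_\phi(b,a)=\phi(b)-\phi(a)-\phi'(a)(b-a)$. If $u(s)=H_sf$, the equality of the marginals gives
$$-\frac d{ds}\sum_i\mu_i\phi(u_i)=\sum_{i,j}\Phi_{ij}\,\mathcal B_\phi(u_j,u_i).\tag{2}$$
If $f\ge0$ is nonzero, irreducibility gives $u(s)>0$ for $s>0$, so we may take $\phi(a)=a\log a$. For this choice we use the standard inequalities
$$b\log\frac ba-b+a\ \ge\ \max\Big\{(\sqrt b-\sqrt a)^2,\ \frac{3(b-a)^2}{2(2a+b)}\Big\}.\tag{3}$$

### A.2 The Speed of a Bounded Observable

The first half of the next proof adapts the Cauchy–Schwarz argument behind thermodynamic uncertainty relations (see Liu et al., 2020). The second half uses the known sector estimate from cycle decompositions (see Mathieu, 2006), whose eigenvalue form goes back to Dmitriev and Dynkin (1946).

**Lemma 1.** In the setting of Proposition 2, for every $t>0$, every set $A$ of states and every $\|w\|_\infty\le1$,
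$$|\langle\mathbf 1_A,QH_tw\rangle|\le\frac{2n}t\sqrt{\mu(A)}.$$

*Proof. Dissipation and arrival times.* Write the measure $(\mu\mathbf 1_A)H_s$ as $(\mu_ig_i(s))_i$, so that $0\le g\le1$. Put $u(s)=H_{t-s}w$ and $a_{ij}=g_i\Phi_{ij}$. For every $s\in[0,t]$,
$$\langle\mathbf 1_A,QH_tw\rangle=\sum a_{ij}(u_j-u_i)=\tfrac12\sum(a_{ij}-a_{ji})(u_j-u_i).$$
By symmetry in $i$ and $j$, its absolute value is at most $\sum|\sqrt{a_{ij}}-\sqrt{a_{ji}}|\sqrt{a_{ij}}\,|u_j-u_i|$. Integration and Cauchy–Schwarz give
$$t^2\langle\mathbf 1_A,QH_tw\rangle^2\le\int_0^t\sum(\sqrt{a_{ij}}-\sqrt{a_{ji}})^2ds\cdot\int_0^t\sum a_{ij}(u_j-u_i)^2ds.$$
The second integrand equals $\frac d{ds}\sum_i\mu_ig_iu_i^2$, so the second integral is at most $\mu(A)$. The first integrand is at most
$$2\sum\Phi_{ij}(\sqrt{g_i}-\sqrt{g_j})^2+2\sum(\sqrt{\Phi_{ij}}-\sqrt{\Phi_{ji}})^2.$$

The function $g$ evolves under the time-reversed chain, whose flow is $\Phi^\top$. Apply (2) and (3) to that chain. Since $g\log g\in[-1/e,0]$, the first sum integrates to at most $1/e$. The second sum is at most $2$, and by (3) it is at most $\mathrm{ep}$. Therefore
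$$t^2\langle\mathbf 1_A,QH_tw\rangle^2\le\big(2/e+2t\min\{\sigma,2\}\big)\mu(A)\le4\big(1+t\min\{\sigma,1\}\big)\mu(A).$$

*Number of states.* The off-diagonal part of $\Phi$ is a circulation, and hence a nonnegative combination of directed cycles of length at most $M$. Let a complex function $f$ have increments $\Delta_l$ around one such cycle, so that $\sum_l\Delta_l=0$. The cycle contributes $\sum_{l'<l}\bar\Delta_{l'}\Delta_l$ to $\langle f,Qf\rangle=\sum\Phi_{ij}\bar f_i(f_j-f_i)$. This contribution has real part $-\frac12\sum|\Delta_l|^2$ and modulus at most $\frac M2\sum|\Delta_l|^2$. Thus
$$|\mathrm{Im}\langle f,Qf\rangle|\le-M\,\mathrm{Re}\langle f,Qf\rangle.$$
It follows that $e^{\zeta Q}$ contracts $L^2(\mu)$ whenever $M|\mathrm{Im}\,\zeta|\le\mathrm{Re}\,\zeta$. This sector contains the disc $|\zeta-t|\le t/(M+1)$. Cauchy's estimate gives $\|QH_tw\|_2\le(M+1)/t\le 2M/t$, and Cauchy–Schwarz completes the proof. ∎

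### A.3 A Sorted Potential

Braverman et al. (2014) bound the total variation along a regular branching program with a potential built from pairwise differences. We use a weighted relative of their potential, which allows an arbitrary stationary law.

**Lemma 2.** Let $f\ge0$ with $\mu f=1$, and let $\beta\in(0,1)$. Put $u(s)=H_sf$, $d_i=d_i(u)$ and $v_i=\max\{u_i,1\}$. There is a function $\Gamma\ge0$ with $\int_0^\infty\Gamma(s)\,ds\le1/(1-\beta)$ such that, for almost every $s$:

(a) $\sum_i\mu_i^2v_i^\beta d_i\le2\Gamma$.

(b) If $Qu\le u/\delta$ entrywise, then $(\mu_id_i)^2\le2\delta^{-1}u_i^{1-\beta}\,\Gamma$ for every $i$.

*Proof.* Label the states so that $u_1\ge u_2\ge\cdots$. The coordinates of $u$ are analytic in $s$, so the labelling can be taken locally constant outside a discrete set of times. Put
$$r_k=\sum_{i\le k}\mu_i,\qquad D_k=-\sum_{i\le k}\mu_i(Qu)_i.$$
Adding $0=\sum\Phi_{ij}[(u_j-u_k)_+-(u_i-u_k)_+]$ to $D_k$ gives
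$$D_k=\sum_{i\le k}\sum_j\Phi_{ij}(u_k-u_j)_++\sum_{i>k}\sum_j\Phi_{ij}(u_j-u_k)_+\ \ge\ \mu_kd_k .$$

Let $L_s(r)$ and $D(r)$ be the piecewise linear functions on $[0,1]$ that vanish at $0$ and take the values $\sum_{i\le k}\mu_iu_i$ and $D_k$ at $r_k$. Then $L_s$ is continuous in $s$, and
$$0\le L_s\le1,\qquad D=-\partial_sL_s\ge0,\qquad D(1)=0.$$
Define $\Gamma=\int_0^1D(r)r^{-\beta}dr$. Its time integral is at most $\int_0^1r^{-\beta}dr=1/(1-\beta)$.

For $r\in[r_{k-1},r_k]$, Markov's inequality gives $r\le r_k\le1/v_k$. The integral of $D$ over this interval is at least $\mu_kD_k/2$. Summing over $k$ proves (a).

For (b), let $r\in(r_{l-1},r_l)$ with $l>k$. Then $u_l\le\min\{u_k,1/r\}$, so
$$-D'(r)=(Qu)_l\le u_l/\delta\le u_k^{1-\beta}r^{-\beta}/\delta.$$
Hence $D_k^2=-2\int_{r_k}^1DD'\,dr\le2\delta^{-1}u_k^{1-\beta}\Gamma$. ∎

### A.4 Proof of Proposition 2

*Step 1: the bound $\sqrt{n/t}$.* Let $u=H_tw$. By (1) and Cauchy–Schwarz,
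$$c(t)^2\le\sum\Phi_{ij}(u_j-u_i)^2=-2\langle u,Qu\rangle\le2\|Qu\|_1.$$
Since $Qu$ has mean zero, Lemma 1 with $A=\{Qu>0\}$ gives $\|Qu\|_1\le4n/t$. Thus $c(t)^2\le8n/t$.

*Step 2: a bound after averaging over ages.* For $\delta>0$, let
$$R_\delta=(I-\delta Q)^{-1}=\int_0^\infty\delta^{-1}e^{-s/\delta}H_s\,ds.$$
This Markov kernel preserves $\mu$ and commutes with $H_s$. We claim that, for every $f$ and every $\tau>0$,
$$|\nu H_\tau R_\delta f|\le\frac{5M}{\sqrt{\delta\tau}}\,\|f\|_3.\tag{4}$$

For each state $x$, put $u^x(s)=H_sR_\delta\mathbf 1_x/\mu_x$. Then $\mu u^x=1$, and $\sum_x\mu_xu_i^x=1$ for every $i$. The identity $\delta QR_\delta=R_\delta-I$ gives $Qu^x\le u^x/\delta$.

Let $\psi_s(x)=\nu u^x(s)$, so that $\nu H_sR_\delta f=\langle\psi_s,f\rangle$. By (1) and Lemma 2(b) with $\beta=2/3$,
$$|\psi_s(x)|\le\sqrt{8/\delta}\,\sum_i(u_i^x)^{1/6}(\Gamma^x)^{1/2}.$$
Apply the triangle inequality in $i$ and Hölder's inequality in $x$, with $\frac23=\frac16+\frac12$. This yields
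$$\|\psi_s\|_{3/2}^2\le\frac{8M^2}\delta\sum_x\mu_x\Gamma^x(s),\qquad\text{so}\qquad\int_0^\infty\|\psi_s\|_{3/2}^2\,ds\le\frac{24M^2}\delta.$$
Because $H_s$ contracts $L^3(\mu)$, duality shows that $\|\psi_s\|_{3/2}$ is nonincreasing. Hence $\tau\|\psi_\tau\|_{3/2}^2\le24M^2/\delta$, which proves (4).

*Step 3: removing the averaging.* Let $\delta_k=2^{-k}t/n$. We have $R_\delta-R_{2\delta}=-\delta QR_\delta R_{2\delta}$, and $R_\delta\to I$ as $\delta\to0$. Telescoping gives
$$c(t)=\sum_{k\ge0}\nu H_{t/2}R_{\delta_k}f_k,$$
where $f_0=H_{t/2}w$ and, for $k\ge1$,
$$f_k=-\delta_kQH_{t/2}R_{2\delta_k}w=\tfrac12(I-R_{2\delta_k})H_{t/2}w.$$
Each $f_k$ satisfies $\|f_k\|_\infty\le1$.

For $k\ge1$, apply Lemma 1 at time $t/2$ to $R_{2\delta_k}w$. Since $n$ is nondecreasing in $t$, we get $|\langle\mathbf 1_A,f_k\rangle|\le4\cdot2^{-k}\sqrt{\mu(A)}$. Taking $A=\{\pm f_k>a\}$ gives $\mu(|f_k|>a)\le32\cdot4^{-k}a^{-2}$. Therefore
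$$\|f_k\|_3^3=\int_0^13a^2\mu(|f_k|>a)\,da\le96\cdot4^{-k}.$$
By (4),
$$|c(t)|\lesssim\frac{M\sqrt n}t\sum_{k\ge0}2^{k/2}\,2^{-2k/3}\lesssim\frac{M\sqrt n}t.$$
Together with Step 1, this proves the proposition. ∎

### A.5 Proof of Proposition 3

Now put $u^x(s)=H_s\mathbf 1_x/\mu_x$, and define $d_i^x$ and $v_i^x$ as in Lemma 2. For $s\le t$, we have $c(t)=\sum_x\mu_x\,\nu u^x(s)\,(H_{t-s}w)_x$. By (1),
$$t|c(t)|\le\int_0^t\sum_x\mu_x\mathcal V(u^x(s))\,ds.\tag{5}$$

*Large values.* For $A\ge1$ and $\beta\in(0,1)$, define
$$T(A)=\int_0^t\sum_x\mu_x\sum_{i:\,v_i^x\ge A}\mu_id_i^x\,ds.$$
Take $\phi$ with $\phi(0)=\phi'(0)=0$ and $\phi''(a)=(a+A)^{-1-\beta}$, so that $0\le\phi(a)\le aA^{-\beta}/\beta$. Since $\phi''$ decreases, $\mathcal B_\phi(u_j,u_i)\ge\frac12\phi''(u_i)(u_i-u_j)_+^2$. When $v_i\ge A$, we also have $\phi''(u_i)\ge v_i^{-1-\beta}/4$. Identity (2) and Jensen's inequality in $j$ then give, for each $x$,
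$$\int_0^\infty\sum_{i:\,v_i\ge A}\mu_id_i^2v_i^{-1-\beta}\,ds\le8A^{-\beta}/\beta.$$

Apply Hölder's inequality jointly in $(s,x,i)$ to the factorization
$$\mu_id_i=(\mu_i^2v_i^\beta d_i)^{1/3}\,(\mu_id_i^2v_i^{-1-\beta})^{1/3}\,v_i^{1/3}.$$
Lemma 2(a) controls the first factor, and $\sum_i\sum_x\mu_xv_i^x\le2M$ controls the third. We obtain
$$T(A)^3\le\frac{32\,Mt\,A^{-\beta}}{\beta(1-\beta)}.\tag{6}$$
The right side of (5) equals $2T(1)$. Taking $\beta=\frac12$ proves the first assertion.

*Small values.* Write $u=\bar u+(u-A)_+$, where $\bar u=\min\{u,A\}$. By the identity in (1), the part $(u-A)_+$ contributes at most $2T(A)$ to (5).

For $\bar u$, let $\phi(a)=a\log a$ on $[0,A]$, continued along its tangent beyond $A$. Then $\phi(a)\le a(1+\log A)$ and $\phi(1)=0$. By Jensen's inequality, the time integral of (2) is at most $1+\log A$. Moreover, $\mathcal B_\phi(b,a)=\int_a^b(b-y)\phi''(y)\,dy$ does not increase when both arguments are truncated at $A$. By (3),
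$$\mathcal B_\phi(u_j,u_i)\ge\frac{3(\bar u_j-\bar u_i)^2}{2(2\bar u_i+\bar u_j)}.$$
Since $\sum\Phi_{ij}(2\bar u_i+\bar u_j)/3\le1$, Cauchy–Schwarz gives $\int_0^t\mathcal V(\bar u)\,ds\le\sqrt{2t(1+\log A)}$ for each $x$. Thus
$$t|c(t)|\le\sqrt{2t(1+\log A)}+2T(A).$$

Choose $\beta=(\ell+1)/(\ell+2)$ and $A=e^{\ell/\beta}$. Then $\log A\le\ell+1$, and (6) gives $T(A)^3\le64(\ell+2)t^{3/2}$. This proves the second assertion. ∎

### A.6 Proofs of Propositions 1, 4 and 5

**Slowing down.** For $t_0\le t$, put $\alpha=t_0/t$ and replace $P^\pm$ by $(1-\alpha)I+\alpha P^\pm$. This preserves $\mu$ and multiplies $Q$, $\nu$ and $\mathrm{ep}$ by $\alpha$. The new learner therefore satisfies
$$t\,c_{\rm new}(t)=t_0\,c(t_0),\qquad t\cdot\mathrm{ep}_{\rm new}=t_0\cdot\mathrm{ep}.\tag{7}$$

**Proof of Proposition 1.** Let $K=\min\{M,\lceil\sqrt t\rceil+1\}$. On $\{0,\dots,K-1\}$, add $\xi$ to the state unless it would leave the range. This learner is reversible, $\mu$ is uniform, and $\nu=(\mathbf e_{K-1}-\mathbf e_0)/K$.

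The readout $w_i=-\cos(\pi(i+\frac12)/K)$ is an eigenvector of $Q$, and it gives
$$c(s)=\frac2K\cos\Big(\frac\pi{2K}\Big)e^{-(1-\cos(\pi/K))s}.$$
At $t_0=K^2/9\le t$, we have $t_0c(t_0)\ge\sqrt2\,e^{-\pi^2/18}K/9\ge K/12$. Now apply (7). ∎

**Proof of Proposition 4.** For large $B$, the number of states is $2B^24^BK\le e^{3B}\sqrt t$. The matrix $P$ is irreducible and doubly stochastic, and its counter moves are symmetric. Hence $\mu$ is uniform and $\mathrm{ep}=p\log2\le B^2/t$.

Summing over the $2K$ counter values gives
$$\nu u=\frac1{4K}\,\mathbb E[u(\text{top})-u(\text{bottom})].$$
The two states here have $h=K$ and differ only in the active bit $y_k$. The expectation is over $j$ and the other bits.

Under $H_s$, the position $j_s$ and the level $h_s$ are independent walks. The level moves to each neighbour in $[K]$ at rate $\frac14$. While $h_s=1$, the active bit flips at rate $\frac14$. Let $\Theta$ be the amount of time in $[0,t]$ during which $h_s=1$ and $k(j_s)=k$. Conditioning on the two walks gives
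$$c(t)=\frac1{2K}\,\mathbb E\big[\mathbf 1\{k(j_t)=k+B\}\,e^{-\Theta/2}\big].$$

Write $j_0=kB+a$ with $0\le a<B$. The displacement $W_s$ of the position is a difference of independent Poisson processes of rates $2p$ and $p$. Thus $W_t$ has mean $B^2$ and variance $3B^2$. Consider three events.

- The event $B^2\le a+W_t<B^2+B$ implies $k(j_t)=k+B$. By the central limit theorem, its probability is at least $\frac15$ for large $B$, uniformly in $a$.
- The event that $\frac12ps\le W_s\le\frac32ps$ for all $s\in[3t/B,t]$ keeps cell $k$ inactive on that interval. Its probability tends to one as $B\to\infty$, by the strong law of large numbers.
- The level avoids $1$ on $[0,3t/B]$ with probability at least $\frac12$. Indeed, the unfolded walk has variance $s/2$ at time $s$ and would have to travel a distance $K-1$, so Kolmogorov's inequality applies.

The third event is independent of the first two, and the last two together force $\Theta=0$. Hence $c(t)\ge1/(24K)\gtrsim\sqrt{B/t}$ for large $B$. ∎

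**Proof of Proposition 5.** *Step 1: stationary flow.* Direct computation gives $\lambda_i=b/K$ for $0<i<K$, $\lambda_i=1$ for $i\ge K$, and $\lambda_0\ge b-2$. All $\lambda_i$ are at least $b/K$, so $P^\pm$ are stochastic matrices. Moreover,
$$\Lambda:=\sum_i\lambda_i=\sum_e\gamma_e/a_e\in[b^2,2b^2].$$

Put $J=\rho/\Lambda$. Under $\mu_i=\lambda_i/\Lambda$, edge $e$ carries forward flow $J(a_e+1)$ and backward flow $Ja_e$. Hence $\mu$ is stationary, and
$$\nu=JK(\mathbf e_K-\mathbf e_0),\qquad\mathrm{ep}=J\sum_e\log(1+1/a_e)\le J(1+b^2).$$
Set $t_0=b^2/(2000J)$. Then $t_0\le b^3K^2$ and $\mathrm{ep}\cdot t_0\le b^4$.

*Step 2: an approximate rotation.* Lift the walk to $\mathbb Z$. If $f$ has periodic increments and $Y_e=a_e(f_{e+1}-f_e)$, then
$$(Qf)_i=\frac\rho{\lambda_i}\big[(1+1/a_i)Y_i-Y_{i-1}\big].\tag{8}$$
Define a phase by $\theta_0=0$ and $\theta_{e+1}-\theta_e=2\pi\gamma_e/(a_e\Lambda)$. It gains $2\pi$ per revolution, and (8) gives $Q\theta=\omega:=2\pi J$. The function $z=e^{\mathrm i\theta}$ is well defined on the ring and satisfies
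$$|(Qz)_i-\mathrm i\omega z_i|\le g_i:=\tfrac12\sum_jP_{ij}(\theta_j-\theta_i)^2.$$

There is a nondecreasing $V$ with periodic increments such that $QV=g$. To see this, solve (8) recursively for $Y_i$. One revolution is an affine map with slope in $(0,1)$ and nonnegative intercept, so it has a nonnegative fixed point.

Multiplying (8) by $\lambda_i/\rho$ and summing over a period shows that $V$ gains
$$\varepsilon=\sum_i\frac{\lambda_ig_i}\rho\le\frac{6\pi^2}{\Lambda^2}\sum_e\frac{\gamma_e^2}{a_e}\le\frac{240}{b^2}$$
per revolution, where we used $\sum_e\gamma_e^2/a_e\le4b^2$. Since $V$ and $\theta$ are nondecreasing, $V_j-V_i\le\varepsilon\big(1+(\theta_j-\theta_i)/2\pi\big)$ for all integers $i,j$. Differentiating $e^{-\mathrm i\omega s}H_sz$ now gives
$$|(H_sz)_i-e^{\mathrm i\omega s}z_i|\le\int_0^s(H_rg)_i\,dr=\mathbb E_iV(X_s)-V_i\le\varepsilon(1+Js).\tag{9}$$
Let $t_1=t_0+\pi/\omega$. For large $b$, the right side of (9) is at most $\frac14$ whenever $s\le t_1$.

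*Step 3: the signal.* Start the lifted walk at $0$ and stop it when it reaches $K$. The stopping time has finite mean, because $\theta(X_s)-\omega s$ is a martingale and $\theta(X_s)\le\theta_K$ until then. Let $\eta$ be the expected occupation measure, projected to the ring, and let $|\eta|$ be its mass.

Dynkin's formula gives $\eta Qf=f_K-f_0$ for every $f$ with periodic increments. Applying it to $\theta$, $V$ and $z$ yields
$$\omega|\eta|=\theta_K=\frac{2\pi b}\Lambda,\qquad\eta g\le\varepsilon,\qquad\omega|\eta z|\ge|e^{\mathrm i\theta_K}-1|-\varepsilon.$$
As $\theta_K\asymp1/b$, we obtain $|\eta z|\ge|\eta|/2$ for large $b$.

Since $e^{\mathrm i\omega t_1}=-e^{\mathrm i\omega t_0}$, inequality (9) gives
$$\frac{|\eta|}2\le|\eta H_{t_1}z-\eta H_{t_0}z|=\Big|\int_{t_0}^{t_1}(\mathbf e_K-\mathbf e_0)H_sz\,ds\Big|\le\frac\pi\omega\,\|(\mathbf e_K-\mathbf e_0)H_{t_0}\|_{\ell^1}.$$
The last norm is therefore at least $b/\Lambda\ge1/(2b)$. The best readout has $c(t_0)\ge JK/(2b)$, so $t_0c(t_0)\ge bK/4000$. ∎

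### A.7 Proof of Theorem 1

Proposition 2 gives the upper bound for each of the first three terms of $\kappa$. Proposition 3 gives it for the fourth term, through its second assertion when $t\le M^2$ and its first when $t\ge M^2$.

For the lower bound, Proposition 1 lets us assume that $\kappa$ exceeds any fixed universal constant. In particular, $\sigma t\ge\kappa^2-1\ge\kappa^2/2$.

If $t\le M^2$, take $B=\lfloor\kappa/20\rfloor$. Then $6B^2\le t$ and $B^2\le\sigma t$. Since $\kappa\le\log(M^2/t)+3$, we also have $e^{3B}\sqrt t\le M$. Proposition 4 gives $F\gtrsim\sqrt{\kappa/t}$.

If $t\ge M^2$, take $b=\lfloor\sqrt\kappa/2\rfloor$ and $K=\lfloor M/2\rfloor$. Then $b^2\le K$, $K+b^2\le M$ and $b^4\le\sigma t$. Since $\kappa\le3(t/M^2)^{2/3}$, we also have $b^3K^2\le t$. Proposition 5 and (7) give $F\gtrsim bK/t\gtrsim\sqrt\kappa\,M/t$. ∎

### A.8 Proof of Theorem 2

Each learner below is determined by its most recent blocks of input. It therefore has a unique closed class, to which we restrict it.

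**Part 1.** Let $X$ be the stationary state after the labels $\dots,\xi_{-1},\xi_0$. Put $q_k=e^{-t}t^k/k!$ and $Z=\sum_{k\ge0}q_k\xi_{-k}$. Since $H_t=\sum_kq_kP^k$,
$$c(t)=\mathbb E[w(X)Z]\le\mathbb E|Z|.$$
Parseval's identity, with $|\hat q(\vartheta)|^2=e^{-2t(1-\cos\vartheta)}$, gives
$$\sum_kq_k^2\sim(4\pi t)^{-1/2},\qquad\sum_k(q_{k+1}-q_k)^2=O(t^{-3/2}).$$
Also $\max_kq_k=O(t^{-1/2})$. The central limit theorem and uniform integrability yield
$$\mathbb E|Z|\sim\sqrt{2/\pi}\,(4\pi t)^{-1/4}=(\pi^3t)^{-1/4}.$$

For the lower bound, fix $\epsilon\in(0,1)$ and cut the stream into blocks of $L=\lceil\epsilon\sqrt t\rceil$ labels. A block sum $S$ has $\mathbb ES^4\le3L^2$. It therefore has an odd quantization $\hat S$ with $O_\epsilon(1)$ values and $\mathbb E(S-\hat S)^2\le\epsilon^2L$.

Store the position in the current block, its running sum, and the quantized sums of the last $\lceil2t/L\rceil$ blocks. This takes $e^{O_\epsilon(\sqrt t)}$ states, which is eventually at most $M$. Output the sign of $\hat Z=\sum\bar q\,\hat S$, where the sum is over stored blocks and $\bar q$ is the average of $q_k$ over a block.

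Given the position, the errors from different blocks are independent and centred. Hence
$$\mathbb E(Z-\hat Z)^2\le2L^2\sum_k(q_{k+1}-q_k)^2+2\epsilon^2\sum_kq_k^2+\sum_{k\notin[L,2t)}q_k^2=O(\epsilon^2t^{-1/2}).$$
It follows that $c(t)\ge\mathbb E|Z|-2\mathbb E|Z-\hat Z|\ge(1-O(\epsilon))\,\mathbb E|Z|$ for large $t$. Let $\epsilon\to0$.

**Part 2.** Here $\ell=\log(M/\sqrt t)\to\infty$ and $\ell^2/t\to0$. Proposition 3 gives the upper bound $(1+o(1))\sqrt{2\ell/t}$.

*Construction.* Fix $\epsilon\in(0,1)$ and a power of two $m\ge2$. Let $\mathcal C\subset\{\pm1\}^m$ consist of the $m$ rows of a Hadamard matrix. Put
$$B=m\Big\lfloor\frac{(1-\epsilon)\ell}{\log m}\Big\rfloor,\qquad L=\frac tB,\qquad D=\lfloor\min\{B^2,L\}\rfloor,\qquad p=\frac DL.$$
Then $B\to\infty$ and $D/B\to\infty$.

After each label, a clock ticks independently with probability $p$. A *block* lasts $D$ ticks, and a *frame* consists of $m$ blocks. The learner stores:

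- the tick count modulo $mD$;
- the sum of the current block, as a centred residue modulo $2\lceil B\sqrt L\rceil+1$;
- for each finished block $k$ of the current frame, this residue rounded to a multiple $\hat S_k$ of $\sqrt L/B$;
- for each of the last $B/m$ frames, a codeword $y\in\mathcal C$ maximizing $\sum_ky_k\hat S_k$, with ties broken by a fixed rule.

During block $k$ of a frame, the output is coordinate $k$ of the oldest stored codeword. The number of states is at most $\sqrt t\,B^{O(m)}m^{B/m}\le\sqrt t\,B^{O(m)}e^{(1-\epsilon)\ell}$. Since $B=O_m(\ell)$, this is eventually at most $M$.

*Timing.* Frames are i.i.d. and contain $mL$ labels on average. The ergodic theorem gives
$$c(t)=\frac1{mL}\,\mathbb E\sum_{e\in\text{frame}}\xi_ew_e,$$
where $w_e$ is the output at time $t$ after the arrival $e$.

Call $e$ *well timed* if exactly $B$ blocks, counting its own, finish within that time. If $e$ lies in block $k$ and is well timed, then $w_e=y_k$, where $y$ is the codeword of its own frame.

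The number $\Pi$ of ticks at later arrivals within time $t$ is Poisson with mean $DB$ and is independent of the past. Suppose that $e$ arrives at tick offset $a\in\{0,\dots,D-1\}$ in its block. It is badly timed only if $|\Pi-DB|+1\ge\min\{a+1,D-a\}$. Each offset receives $1/p$ labels on average. The number $b_k$ of badly timed arrivals in block $k$ thus satisfies
$$\mathbb Eb_k\le\frac2p\big(\sqrt{DB}+1\big)=o(L).$$

*Signal.* Let $L_k$ and $S_k$ be the length and the sum of block $k$. Condition on all ticks and arrival times. Then $w_e$ is a function of block sums. By exchangeability, for $e$ in block $k$, the conditional mean of $\xi_ew_e$ equals that of $S_kw_e/L_k$. Its absolute value is at most $L_k^{-1/2}$. Since $b_kL_k^{-1/2}\le\sqrt{b_k}$,
$$mL\,c(t)\ge\mathbb E\sum_ky_kS_k-2\sum_k\mathbb E\sqrt{b_k}=\mathbb E\sum_ky_kS_k-o(\sqrt L).$$

From $\mathbb ES_k^2=L$ we get
$$\mathbb E|S_k-\hat S_k|\le\sqrt L/B+2\,\mathbb E\big[|S_k|\,\mathbf 1\{|S_k|>B\sqrt L\}\big]\le3\sqrt L/B.$$
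The choice of $y$ therefore gives
$$\mathbb E\sum_ky_kS_k\ge\mathbb E\max_{y'\in\mathcal C}\sum_ky_k'S_k-o(\sqrt L).$$

The variables $S_k/\sqrt L$ are independent with unit variance. They converge in law to standard Gaussians, because $L\to\infty$ and $L_k/L\to1$ in probability. The codewords are orthogonal, so the expected maximum is $(G_m+o(1))\sqrt{mL}$, where $G_m$ is the expected maximum of $m$ independent standard Gaussians. Consequently,
$$c(t)\ge\frac{G_m-o(1)}{\sqrt{mL}}=(1-o(1))\frac{G_m}{\sqrt{\log m}}\sqrt{\frac{(1-\epsilon)\ell}t}.$$
Let $\epsilon\to0$ and $m\to\infty$, and use $G_m\sim\sqrt{2\log m}$. Since $2\ell=\log(M^2/t)$, this matches the upper bound. ∎
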